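# On the complexity of monotone variational inequalities under a one-sided Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Svaiter showed that the ε-enlargement of a monotone Lipschitz map on $\mathbb{R}^n$ stays within $\mathcal{O}(\sqrt{\varepsilon})$ of the map. We ask which maps have this property and how hard their variational inequalities are. A continuous monotone map $F$ on $\mathbb{R}^n$ has it if and only if $\langle F(x)-F(y),x-y\rangle\le\ell\|x-y\|^2$ for some $\ell$. Such maps need not be locally Lipschitz. They include the saddle maps of all convex-concave functions that are smooth in each block separately. Suppose that, on a ball of radius $D$, such a map differs from its value at the center by at most $KD$, where $K\ge\ell>0$. We prove that the best dimension-free bound on the gap over this ball after $k$ evaluations has exact order $(K+\ell\log k)D^2/k$. If $F$ is also $\mu$-strongly monotone, with $\mu\le\ell/2$, and its zero lies in the ball, then locating the zero to within $\theta D$, for small $\theta$, takes exactly of order $\mu^{-1}(K+\ell\log(K/(\mu\theta)))\log(1/\theta)$ evaluations. In particular, no dimension-free linear rate is possible. The upper bounds are attained by Tseng's method. The lower bounds hold in sufficiently high dimension, already for saddle point problems, and even for randomized methods that use higher derivatives.

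**Key words.** extragradient, variational inequality, ε-enlargement, one-sided Lipschitz condition, saddle point problem, lower complexity bounds

**AMS subject classifications.** 90C60, 90C33, 90C47, 47H05, 65K15

## 1. Introduction

Complexity results for a variational inequality (VI) with a monotone map $F$ usually assume that $F$ is Lipschitz continuous. In the analysis by Monteiro and Svaiter [10] of the hybrid proximal extragradient (HPE) method of [15], this assumption has two roles. It makes the methods of Korpelevich and Tseng instances of the HPE method. It also controls the ε-enlargement $F^\varepsilon$: if $F:\mathbb{R}^n\to\mathbb{R}^n$ is monotone and $\ell$-Lipschitz, then

$$\|v-F(x)\|\le 2\sqrt{\ell\varepsilon}\qquad\forall x\in\mathbb{R}^n,\ \varepsilon\ge0,\ v\in F^\varepsilon(x). \tag{1}$$

This is [10, Proposition 2.5]. It turns the weak residual of an ergodic mean into a strong one.

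Here we ask which maps satisfy (1), and whether (1) can replace Lipschitz continuity in the first role as well. We show that, up to a factor of 2 in $\ell$, property (1) is equivalent to the *one-sided Lipschitz condition*

$$\langle F(x)-F(y),x-y\rangle\le\ell\|x-y\|^2\qquad\forall x,y\in\mathbb{R}^n. \tag{2}$$

This condition bounds only the symmetric part of the Jacobian. For a convex-concave function $\varphi(x,y)$, it holds as soon as $\nabla_x\varphi$ is $\ell$-Lipschitz in $x$ and $\nabla_y\varphi$ is $\ell$-Lipschitz in $y$. The mixed derivatives may be unbounded.

Since (2) is unaffected by adding a skew linear map, a complexity bound needs some further measure of the size of $F$. We use a bound at a single scale:

$$\|F(x)-F(x_0)\|\le KD\qquad\text{whenever }\|x-x_0\|\le D. \tag{3}$$

We always take $K\ge\ell>0$. An $L$-Lipschitz map satisfies (2) and (3) with $K=\ell=L$.

Our main result determines the dimension-free complexity of this class up to universal constants. For the VI over the ball in (3), the smallest gap that can be guaranteed after $k$ evaluations of $F$ is of order

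$$\frac{(K+\ell\log k)\,D^2}{k}. \tag{4}$$

Suppose in addition that $F$ is $\mu$-strongly monotone, with $0<\mu\le\ell/2$, and has its zero in the ball. For $\theta$ below a universal constant, the number of evaluations needed to find the zero to within $\theta D$ is of order

$$\frac1\mu\left(K+\ell\log\frac{K}{\mu\theta}\right)\log\frac1\theta. \tag{5}$$

Thus giving up the bound on the mixed derivatives costs exactly one logarithmic factor. In the strongly monotone case, the familiar $\log(1/\theta)$ becomes $\log^2(1/\theta)$.

Most of the work is in the lower bounds, which hold in sufficiently high dimension. A map satisfying (2) and (3) can have a large skew part in a thin region. To obtain (4), that region must have diameter comparable to $D$, and queries outside it must reveal no more than queries inside it. We build the region from a ball of the total variation norm. Its useful property is that projection onto it preserves trailing zero coordinates.

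Earlier work related to ours falls into three groups. For Lipschitz maps, the $\mathcal{O}(1/k)$ bound on the gap is due to Nemirovski [11], and $\mathcal{O}(1/k)$ bounds on the residual were obtained by anchoring in [19, 9, 5]. The lower bounds in [12, 13, 19, 20] use affine maps, which can account only for the terms of (4) and (5) proportional to $K$.

Beyond Lipschitz maps, the known rates for the gap are $\mathcal{O}(k^{-1/2})$ for bounded maps and $\mathcal{O}(k^{-(1+\nu)/2})$ for $\nu$-Hölder maps [11]. Maps that are Lipschitz up to an additive constant are treated in [8], and other relaxations appear in [7, 16]. We know of no complexity bounds under (2). Our upper bounds adapt the analyses of [10, 9, 5]. Given Proposition 2.4 below, the upper bound for weak solutions could also be derived from [8].

Finally, several of our tools have precedents. Enlargements of linear maps are computed in [2]. Proposition 2.4 is a version of an estimate from the theory of quasiconformal flows [14], and its dyadic argument is Zygmund's [21]. The bilinear chain in section 4 is of the kind used in [13, 20]. Hiding a chain by a random rotation comes from [18, 6], and smooth indicators of progress along a chain are used in [1].

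Section 2 characterizes (1) and derives a modulus of continuity. Section 3 proves the upper bounds. Section 4 constructs the hard function, and section 5 uses it to prove the lower bounds. Section 6 discusses the scope of the results.

**Notation.** The Euclidean norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$. The closed ball with center $x$ and radius $R$ is $\mathbb{B}(x,R)$. For a closed convex set $X$, $P_X$ is the projection and $N_X$ is the normal cone operator. We write $t_+=\max\{t,0\}$, and $\log$ is the natural logarithm.

## 2. The ε-enlargement of one-sided Lipschitz maps

The ε-enlargement [3] of an operator $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ is

$$T^\varepsilon(x)=\{v:\ \langle v-w,x-y\rangle\ge-\varepsilon\ \ \forall y\in\mathbb{R}^n,\ w\in T(y)\}.$$

We use the following form of the transportation formula of [4].

**Lemma 2.1** (see [10, Corollary 2.4]). *Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be monotone. Given finitely many points $x_i$ and weights $\alpha_i\ge0$ with sum 1, set*

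$$\bar x=\sum_i\alpha_ix_i,\qquad \bar F=\sum_i\alpha_iF(x_i),\qquad \bar\varepsilon=\sum_i\alpha_i\langle F(x_i),x_i\rangle-\langle\bar F,\bar x\rangle.$$

*Then $\bar\varepsilon\ge0$ and $\bar F\in F^{\bar\varepsilon}(\bar x)$.*

**Definition 1.** *A map $F:\mathbb{R}^n\to\mathbb{R}^n$ is* one-sided $\ell$-Lipschitz *if it satisfies* (2).

**Theorem 2.2.** *Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuous and monotone, and let $\ell>0$.*

(a) *If $F$ is one-sided $\ell$-Lipschitz, then* (1) *holds.*

(b) *If* (1) *holds, then $F$ is one-sided $2\ell$-Lipschitz.*

*Proof.* (a) The argument of [10, Proposition 2.5] applies. Let $v\in F^\varepsilon(x)$, $p=v-F(x)$, and $y=x+p/(2\ell)$. Then

$$-\varepsilon\le\langle F(y)-v,y-x\rangle\le\ell\|y-x\|^2-\langle p,y-x\rangle=-\frac{\|p\|^2}{4\ell}.$$

(b) Fix a point and a unit vector $h$. After translations, we may assume that the point is $0$ and that $F(0)=0$. Put $\phi(t)=\langle F(th),h\rangle$. Let $\ell'>\ell$, $\varepsilon>0$, and $A=2\sqrt{\ell'\varepsilon}$.

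The set $F^\varepsilon(0)$ is the polar of

$$C=\{y/(\langle F(y),y\rangle+\varepsilon):\ y\in\mathbb{R}^n\},$$

and $0\in C$. By (1) and the bipolar theorem, $h/A$ is interior to the closed convex hull of $C$, so it belongs to the convex hull of $C$. Rescaling the weights, we obtain points $y_i$, weights $\alpha_i\ge0$ with sum 1, and $t>0$ such that

$$\sum_i\alpha_iy_i=th,\qquad \sum_i\alpha_i\langle F(y_i),y_i\rangle=At-\varepsilon.$$

Let $s=\min\{t,A/\ell'\}$, and apply Lemma 2.1 to the points $x_i=(s/t)y_i$, whose mean is $sh$. Monotonicity gives $\langle F(x_i),y_i\rangle\le\langle F(y_i),y_i\rangle$. Together with (1), this yields

$$\frac st(At-\varepsilon)\ \ge\ \bar\varepsilon+s\langle\bar F,h\rangle\ \ge\ \bar\varepsilon+s\phi(s)-2s\sqrt{\ell\bar\varepsilon}\ \ge\ s\phi(s)-\ell s^2.$$

Hence $\phi(s)/s\le\ell+(A-\varepsilon/t)/s$. If $s=t$, the last term is at most $A^2/(4\varepsilon)=\ell'$. Otherwise it is at most $A/s=\ell'$.

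Letting $\varepsilon\downarrow0$ and then $\ell'\downarrow\ell$, we obtain $\liminf_{s\downarrow0}\phi(s)/s\le2\ell$. The base point was arbitrary. Thus, for every $x$, the continuous function $t\mapsto\langle F(x+th),h\rangle-2\ell t$ has nonpositive lower right Dini derivative everywhere, and so it is nonincreasing. ∎

Saddle point problems are the main source of examples.

**Definition 2.** *A continuously differentiable function $\varphi(x,y)$, convex in $x$ and concave in $y$, is* block $\ell$-smooth *if $\nabla_x\varphi(\cdot,y)$ and $\nabla_y\varphi(x,\cdot)$ are $\ell$-Lipschitz for all $x$ and $y$. Its* saddle map *is $F_\varphi=(\nabla_x\varphi,-\nabla_y\varphi)$.*

**Proposition 2.3.** *If $\varphi$ is block $\ell$-smooth, then $F_\varphi$ is monotone and one-sided $\ell$-Lipschitz.*

*Proof.* For $z=(x,y)$ and $z'=(x',y')$, the quantity

$$e(z,z')=\varphi(x',y)-\varphi(x,y')-\langle F_\varphi(z),z'-z\rangle$$

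is the sum of the linearization errors of $\varphi(\cdot,y)$ and $-\varphi(x,\cdot)$. It therefore lies in $[0,\ell\|z-z'\|^2/2]$. Now use $e(z,z')+e(z',z)=\langle F_\varphi(z)-F_\varphi(z'),z-z'\rangle$. ∎

For example, the function $xy\log(x^2+y^2)+\frac32(x^2-y^2)$ on $\mathbb{R}^2$ is block 6-smooth, because the pure second derivatives of its first term lie in $[-3,3]$. Its mixed derivative is unbounded near the origin. Hence its saddle map is not locally Lipschitz, and the nonlinearity constant of [10, Definition 2] is infinite for it. The next result shows that a logarithmic singularity of this kind is the worst possible in every dimension.

**Proposition 2.4.** *Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuous and monotone, and suppose that* (2) *and* (3) *hold. For $0<r\le D$, define*

$$L_r=5K+80\ell+2\ell\log_2(D/r). \tag{6}$$

*Then*

$$\|F(x)-F(y)\|\le L_r\max\{\|x-y\|,r\}\qquad\forall x,y\in\mathbb{B}(x_0,32D). \tag{7}$$

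*Proof.* Apply Lemma 2.1 to $x$ and $x+2h$ with equal weights. By (2), $\bar\varepsilon\le\ell\|h\|^2$. Theorem 2.2(a) then gives

$$\|F(x+2h)-2F(x+h)+F(x)\|\le4\ell\|h\|\qquad\forall x,h\in\mathbb{R}^n. \tag{8}$$

Let $K(R)=R^{-1}\sup\{\|F(x)-F(x_0)\|:x\in\mathbb{B}(x_0,R)\}$. Taking $x=x_0$ in (8), we get $K(2R)\le K(R)+2\ell$. For $R=32D$, it follows that $K(R)\le K+10\ell$ and $K(4R)\le K+14\ell$.

Let $x\ne y$ lie in $\mathbb{B}(x_0,R)$, and put $h=y-x$. Choose an integer $j\ge0$ with $R\le2^j\|h\|\le2R$. By (8), doubling $h$ changes $\|F(x+h)-F(x)\|/\|h\|$ by at most $2\ell$. Since $x+2^jh\in\mathbb{B}(x_0,4R)$,

$$\frac{\|F(y)-F(x)\|}{\|h\|}\le4K(4R)+K(R)+2\ell j\le5K+78\ell+2\ell\log_2\frac D{\|h\|}.$$

This proves (7) when $\|h\|\ge r$. The other case follows because $t\mapsto tL_t$ is increasing on $(0,D]$. ∎

## 3. Extragradient methods under the one-sided condition

We consider the inclusion $0\in(F+B)(x)$ with initial point $x_0$, under three assumptions:

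(A.1) $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and monotone and satisfies (2) and (3), with $0<\ell\le K$.

(A.2) $B:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ is maximal monotone.

(A.3) A solution exists, and the distance $d_0$ from $x_0$ to the solution set is at most $D$.

Then $F+B$ is maximal monotone. Let $x^*$ be the solution nearest to $x_0$.

The VI over a closed convex set $X$ is the case $B=N_X$. Following [10], we call $x\in X$ a *$(\rho,\varepsilon)$-weak solution* if, for some $v$ with $\|v\|\le\rho$,

$$\langle F(y)-v,x-y\rangle\le\varepsilon\qquad\forall y\in X. \tag{9}$$

It is a *$(\rho,\varepsilon)$-strong solution* if the same holds with $F(x)$ in place of $F(y)$. Strong solutions are weak solutions. When $\rho=0$, these conditions bound the dual gap and the gap, respectively, by $\varepsilon$.

### 3.1. Tseng's method

The first method is that of [17], with a stopping test at the scale $r$.

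**Tseng's method at scale $r$:**

0) Given $0<r\le D$, set $\lambda=1/(2L_r)$ and $k=1$.
1) Compute
$$y_k=(I+\lambda B)^{-1}(x_{k-1}-\lambda F(x_{k-1})),\qquad v_k=\frac{x_{k-1}-y_k}{\lambda}+F(y_k)-F(x_{k-1}).$$
2) If $\|y_k-x_{k-1}\|\le r$, stop. Otherwise set $x_k=x_{k-1}-\lambda v_k$, increase $k$ by one, and return to step 1.

**end**

By construction, $v_k\in(F+B)(y_k)$. Let $\bar y_k$ and $\bar v_k$ be the averages of $y_1,\dots,y_k$ and $v_1,\dots,v_k$, and let $\bar\varepsilon_k=k^{-1}\sum_{i\le k}\langle y_i-\bar y_k,v_i-\bar v_k\rangle$.

**Theorem 3.1.** *Assume* (A.1)–(A.3).

(a) *If the method stops at iteration $k$, then $\|v_k\|\le3L_rr$.*

(b) *If it completes $k$ iterations without stopping, then*

$$\bar v_k\in(F+B)^{\bar\varepsilon_k}(\bar y_k),\qquad \|\bar v_k\|\le\frac{4L_rd_0}k,\qquad \bar\varepsilon_k\le\frac{8L_rd_0^2}k.$$

(c) *If, in case* (b), *$F$ is $\mu$-strongly monotone, then $\|x_k-x^*\|^2\le(1-\mu/(2L_r))^kd_0^2$.*

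*Proof.* Let $\mu\in[0,\ell]$ be a modulus of strong monotonicity of $F$. Suppose inductively that $\|x_{k-1}-x^*\|\le D$. The resolvent is nonexpansive and

$$x^*=(I+\lambda B)^{-1}(x^*-\lambda F(x^*)). \tag{10}$$

Hence (7) gives $\|y_k-x^*\|\le3D/2$, so (7) also applies to the pair $x_{k-1},y_k$.

If the method stops, then $\|v_k\|\le r/\lambda+L_rr=3L_rr$. Otherwise,

$$\|x_k-y_k\|=\lambda\|F(y_k)-F(x_{k-1})\|\le\tfrac12\|y_k-x_{k-1}\|. \tag{11}$$

In that case,

$$\begin{aligned}\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2&=2\lambda\langle v_k,y_k-x^*\rangle+\|y_k-x_{k-1}\|^2-\|x_k-y_k\|^2\\&\ge2\lambda\mu\|y_k-x^*\|^2+\tfrac34\|y_k-x_{k-1}\|^2\\&\ge\lambda\mu\|x_{k-1}-x^*\|^2,\end{aligned}$$

since $2\lambda\mu\le3/4$. This completes the induction and proves (a) and (c).

By (11), each completed iteration is an HPE step with tolerance $\sigma=1/2$. For $k$ such steps, [10, Lemma 4.5 and Theorem 4.7] give the inclusion in (b), together with $\|\bar v_k\|\le2d_0/(\lambda k)$ and $\bar\varepsilon_k\le4d_0^2/(\lambda k)$. ∎

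### 3.2. An anchored method for strong solutions

To obtain strong solutions at the same rate, we use the method of Lee and Kim [9] in the composite form of [5]. The potential function in the proof is also theirs.

**Anchored method at scale $r$:**

0) Given an integer $\bar k\ge1$ and $0<r\le D/\bar k^2$, set $\lambda=1/(2L_r)$ and $v_0=0$.
1) For $k=0,\dots,\bar k-1$, compute
$$u_k=\frac{kx_k+x_0}{k+1},\qquad \tilde v_k=\frac k{k+1}v_k,\qquad y_k=u_k-\lambda\tilde v_k,$$
$$x_{k+1}=(I+\lambda B)^{-1}(u_k-\lambda F(y_k)),\qquad w_k=\frac{u_k-x_{k+1}}\lambda,\qquad v_{k+1}=w_k+F(x_{k+1})-F(y_k).$$

**end**

**Theorem 3.2.** *Assume* (A.1)–(A.3). *For $1\le k\le\bar k$, we have $v_k\in(F+B)(x_k)$ and*

$$\|v_k\|\le L_r\left(\frac{4d_0}k+r\sqrt k\right).$$

*Proof.* The inclusion holds because $w_k-F(y_k)\in B(x_{k+1})$. Put

$$a_k=\lambda k\|v_k\|,\qquad \mathcal{E}_k=a_k^2+2\lambda k\langle v_k,x_k-x_0\rangle.$$

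We prove by induction that

$$\mathcal{E}_k\le k^3r^2/4,\qquad \|x_k-x_0\|\le10D. \tag{12}$$

Since $\langle v_k,x_k-x^*\rangle\ge0$, we have $\mathcal{E}_k\ge a_k^2-2a_kd_0$. The first inequality in (12) therefore implies

$$a_k\le2d_0+k^{3/2}r/2\le3D, \tag{13}$$

which gives the theorem.

Clearly (12) holds for $k=0$. Assume it for some $k<\bar k$. Then $\|u_k-x_0\|\le10D$ and $\|y_k-x_0\|\le13D$. By (10) and (7), $\|x_{k+1}-x^*\|\le11D+7D$. Thus (7) applies to $x_{k+1}$ and $y_k$, and gives

$$\|v_{k+1}-w_k\|\le\max\left\{\tfrac12\|w_k-\tilde v_k\|,\ \frac r{2\lambda}\right\}. \tag{14}$$

The definition of $w_k$ can be written as

$$(k+1)(x_{k+1}-x_0)=k(x_k-x_0)-(k+1)\lambda w_k. \tag{15}$$

Expanding the squares and using (15), we find

$$\mathcal{E}_{k+1}-\mathcal{E}_k=\lambda^2(k+1)^2\left(\|v_{k+1}-w_k\|^2-\|w_k-\tilde v_k\|^2\right)-2\lambda k(k+1)\langle v_{k+1}-v_k,x_{k+1}-x_k\rangle.$$

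By (14) and monotonicity, the right-hand side is at most $(k+1)^2r^2/4$. This proves the first inequality in (12), and hence (13), for $k+1$. Finally, (14) implies

$$(k+1)\lambda\|w_k\|\le2a_{k+1}+a_k+(k+1)r\le10D,$$

so (15) gives $\|x_{k+1}-x_0\|\le10D$. ∎

**Corollary 3.3.** *Assume* (A.1).

(a) *Let $X\subset\mathbb{B}(x_0,D)$ be nonempty, closed, and convex. With at most $2k$ evaluations of $F$, Tseng's method finds a $(0,\varepsilon)$-weak solution of the VI over $X$, where $\varepsilon$ is at most a universal multiple of* (4). *With the same number of evaluations, the anchored method finds a point that is both a $(0,\varepsilon)$-strong and an $(\varepsilon/D,0)$-strong solution.*

(b) *Assume also* (A.2) *and* (A.3). *Let $F$ be $\mu$-strongly monotone with $\mu>0$, and let $0<\theta\le1/2$. Then Tseng's method finds a point within $\theta D$ of $x^*$ with a number of evaluations at most a universal multiple of* (5).

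*Proof.* (a) Since $X$ is compact, (A.3) holds for $B=N_X$. Take $r=D/k$ in Theorem 3.1, and take $\bar k=k$ and $r=D/k^2$ in Theorem 3.2. If $x\in X$ and $v\in(F+N_X)^{\varepsilon'}(x)$, then $x$ is a $(\|v\|,\varepsilon')$-weak solution. If $v\in(F+N_X)(x)$, then $x$ is a $(\|v\|,0)$-strong solution. A $(\rho,\varepsilon')$-solution of either kind is a $(0,\varepsilon'+2D\rho)$-solution of the same kind. The claims follow.

(b) Let $t=\mu\theta/K\le1$ and $r=t^2D/512$. Then

$$L_r=5K+98\ell+4\ell\log_2(1/t)\le103K/t.$$

If the method stops, then $\|y_k-x^*\|\le\|v_k\|/\mu\le3L_rr/\mu\le\theta D$. Otherwise, Theorem 3.1(c) gives $\|x_k-x^*\|\le\theta D$ once $k\ge4(L_r/\mu)\log(1/\theta)$. ∎

## 4. A block smooth function with large coupling

We now construct a function whose block smoothness and oscillation are bounded by universal constants, but which equals a large multiple of a biaffine function on a long, thin set.

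Fix an integer $m\ge1$ and $a\in(0,1/2]$. Put $\eta=\sqrt{2a}$, so that $a\le\eta\le1$. Define $S:\mathbb{R}^m\to\mathbb{R}^{m+1}$ and $J:\mathbb{R}^m\to\mathbb{R}^m$ by

$$Sx=(x_1,\ x_2-x_1,\ \dots,\ x_m-x_{m-1},\ -x_m),\qquad Jx=(x_1,\ x_2-x_1,\ \dots,\ x_m-x_{m-1}).$$

Both $\|Jx\|$ and $\|J^Tx\|$ are at most $\|Sx\|$, and $\|Sx\|\le2\|x\|$. Consider the total variation ball and its bounded part

$$Z=\{x\in\mathbb{R}^m:\ \|Sx\|_1\le\eta^2\},\qquad Z_0=Z\cap\mathbb{B}(0,1/2).$$

Define

$$|x|_*^2=\|Sx\|^2+\eta^2\|x\|^2,\qquad q(x)=\left(\|x-P_Zx\|^2+|x|_*^2\right)^{1/2},\qquad u(x)=(q(x)-\eta)_+^2,$$

$$b(x,y)=\langle y,Jx-ae_1\rangle,\qquad \chi(s)=\log\frac{1+s}{\eta^2+s},$$

where $e_1,\dots,e_m$ is the standard basis. The function we need is

$$f(x,y)=\chi\big(u(x)+u(y)\big)\,b(x,y)+25\big(u(x)-u(y)\big). \tag{16}$$

Let $V_j=\operatorname{span}\{e_1,\dots,e_j\}$, with $V_0=\{0\}$, and let $E_j=V_j\times V_j$.

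**Proposition 4.1.** *The function $f$ has the following properties.*

(a) *It is convex-concave and block $576$-smooth.*

(b) *We have $\|\nabla f(z)\|\le3+360\|z\|$ for all $z$. Moreover, $\nabla f$ is Lipschitz, with a constant that depends on $a$.*

(c) *On $Z_0\times Z_0$, we have $\nabla f=\log(1/(2a))\,\nabla b$.*

(d) *For $j=1,\dots,m$, we have $\nabla f(E_{j-1})\subset E_j$.*

*Proof.* The function $q$ is convex and $\sqrt6$-Lipschitz, and

$$\tfrac12\nabla(q^2)(x)=x-P_Zx+S^TSx+\eta^2x. \tag{17}$$

Hence $u$ and $f$ have locally Lipschitz gradients. It is therefore enough to bound their second derivatives almost everywhere along each line.

We begin with bounds on $\chi$ and $b$. At a point $(x,y)$, put $\sigma=\eta^2+u(x)+u(y)$, and evaluate $\chi$ and its derivatives at $u(x)+u(y)$. Then

$$q(x),\,q(y)\le\sqrt{2\sigma},\qquad 0\le\chi\le\log(1+1/\sigma)\le\sigma^{-1/2},\qquad |\chi'|\le\sigma^{-1},\qquad |\chi''|\le\sigma^{-2}. \tag{18}$$

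Split $y$ as $(y-P_Zy)+P_Zy$. Since $\|J^TP_Zy\|\le\|SP_Zy\|_1\le\eta^2$, we obtain

$$|\langle y,Jh\rangle|\le\|y-P_Zy\|\,\|Sh\|+\eta^2\|h\|\le\sqrt{q(y)^2+\eta^2}\ |h|_*\le\sqrt{3\sigma}\,|h|_*.$$

The same bound holds for $|\langle h,Jx\rangle|$, and $a|h_1|\le\sqrt\sigma\,|h|_*$. Since $b=\langle\nabla_yb,y\rangle$ and $|y|_*\le q(y)$, it follows that

$$|\langle\nabla_xb,h\rangle|,\ |\langle\nabla_yb,h\rangle|\le3\sqrt\sigma\,|h|_*,\qquad |b|\le5\sigma. \tag{19}$$

(a) Fix $y$, and let $x$ move along a line with unit direction $h$. Dots denote derivatives along this line. On the set where $q(x)\le\eta$, we have $\dot u=0$ and, almost everywhere, $\ddot u=0$. Since $b$ is affine along the line, $\ddot f=0$ almost everywhere on this set.

Where $q>\eta$, put $p=q-\eta$. By (17), almost everywhere,

$$|h|_*^2\le\dot q^2+q\ddot q\le6.$$

Also $\ddot q\ge0$, $\dot u=2p\dot q$, and $\ddot u=2(\dot q^2+p\ddot q)$. Therefore

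$$\dot q^2\le\frac{\ddot u}2,\qquad \frac pq|h|_*^2\le\frac{\ddot u}2,\qquad \ddot u\le12. \tag{20}$$

Differentiating (16) twice gives

$$\ddot f=\chi''\dot u^2b+\chi'\ddot u\,b+2\chi'\dot u\,\dot b+25\ddot u.$$

We have $p^2\le\sigma$ and $pq\le\sqrt2\,\sigma$. Thus (18)–(20) yield

$$|\chi''\dot u^2b|\le20\dot q^2\le10\ddot u,\qquad |\chi'\ddot u\,b|\le5\ddot u,$$

$$|2\chi'\dot u\,\dot b|\le12|\dot q|\frac p{\sqrt\sigma}|h|_*\le12\cdot2^{1/4}\,|\dot q|\sqrt{\frac pq}\,|h|_*\le8\ddot u.$$

Consequently $0\le\ddot f\le48\ddot u\le576$. The same computation applies to $-f$ as a function of $y$.

(b) By the computation above, $u$ is convex with 12-Lipschitz gradient. Since $\nabla u(0)=0$, we have $\|\nabla u(x)\|\le12\|x\|$. Also $\|\nabla b\|^2\le q(y)^2+(q(x)+a)^2\le9\sigma$. The bound on $\nabla f$ now follows from (18), (19), and

$$\nabla f=\chi\nabla b+\big((\chi'b+25)\nabla u(x),\ (\chi'b-25)\nabla u(y)\big). \tag{21}$$

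Since $q$ is $\sqrt6$-Lipschitz, $\|\nabla\sigma\|\le2\sqrt{6\sigma}$. Hence the terms $\chi\nabla^2b$, $\chi'\nabla\sigma\nabla b^T$, $\chi''b\nabla\sigma\nabla\sigma^T$, and $\chi'b\nabla^2\sigma$ in the almost everywhere defined Hessian of $\chi b$ are all bounded. So $\nabla f$ is Lipschitz.

(c) The entries of $Sx$ sum to zero, so $\|Sx\|^2\le\|Sx\|_1^2/2$. For $x\in Z_0$, this gives $q(x)^2\le\eta^4/2+\eta^2/4<\eta^2$. Thus $u$ vanishes near $Z_0$, and $\chi(0)=\log(1/(2a))$.

(d) Replacing the trailing coordinates of a vector $x$ by zeros does not increase $\|Sx\|_1$, by the triangle inequality. If $x\in V_{j-1}$, truncating $P_Zx$ after coordinate $j-1$ therefore gives a point of $Z$ that is at least as close to $x$. Hence $P_Zx\in V_{j-1}$.

Since $S^TS$ is tridiagonal, (17) shows that $\nabla u(V_{j-1})\subset V_j$. Also $\nabla b=(J^Ty,\ Jx-ae_1)$ maps $E_{j-1}$ into $E_j$. The claim follows from (21). ∎

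## 5. Lower complexity bounds

Let $0<\ell\le K$ and $0\le\mu\le\ell/2$. Denote by $\mathcal{S}_n(\ell,K,D,\mu)$ the class of block $\ell$-smooth convex-concave functions $\varphi$ on $\mathbb{R}^n\times\mathbb{R}^n$ whose saddle map is $\mu$-strongly monotone and satisfies (3) with center $0$. By Proposition 2.3, these saddle maps satisfy (A.1).

A *$k$-query algorithm* chooses $k$ points of $\mathbb{R}^n\times\mathbb{R}^n$ adaptively, by measurable and possibly randomized rules. At each point it receives the value of $\varphi$, its gradient, and any higher derivatives that exist there. It then outputs a point $\hat z$. The queries may lie anywhere in the space.

Replacing $\varphi$ by $D^2\varphi(\cdot/D)$ reduces all statements below to the case $D=1$.

### 5.1. Hiding the coordinates

With $f$ and $b$ as in section 4, define

$$g=\frac\ell{1500}f+\frac K8b,\qquad \Lambda=\frac K8+\frac\ell{1500}\log\frac1{2a}. \tag{22}$$

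By Proposition 4.1(c),

$$F_g(x,y)=\Lambda\,(J^Ty,\ ae_1-Jx)\qquad\forall x,y\in Z_0. \tag{23}$$

Let $\pi_j$ be the orthogonal projection onto $E_j$. For an $n\times m$ matrix $U$, put $Q(x,y)=(U^Tx,U^Ty)$. We write $[z]=\sqrt{1+\|z\|^2}$.

**Lemma 5.1.** *Let $m>k$, $a\in(0,1/2]$, and $\delta>0$. For all sufficiently large $n$ and every $k$-query algorithm, there are a matrix $U$ with orthonormal columns and a function $\varphi\in\mathcal{S}_n(\ell,K,1,\mu)$ such that*

(a) *$\|F_\varphi(z)-Q^TF_g(Qz)-\mu z\|\le\delta$ whenever $\|z\|\le1$;*

(b) *with probability at least $9/10$, the output on $\varphi$ satisfies $\|(I-\pi_k)Q\hat z\|\le\delta[\hat z]$.*

*Proof.* We first modify $g\circ Q$ so that it ignores very small trailing coordinates. The modification has a parameter $\kappa\in(0,1)$, and we put $\tau=e^{-1/\kappa}$. The letter $C$ denotes constants that may depend on $g$ and $m$, but not on $\kappa$, $n$, or $U$.

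Let $U$ have orthonormal columns, and set $g_i(z)=g(\pi_iQz)$. For $2\le i\le m$, set

$$\Delta_i=g_i-g_{i-1},\qquad t_i(z)=\|(I-\pi_{i-2})Qz\|.$$

Expand $g$ about $\pi_{i-2}Qz$. Its gradient at this point lies in $E_{i-1}$, so the affine part of the expansion contributes nothing to $\Delta_i$ or $\nabla\Delta_i$. Since $\nabla g$ is Lipschitz,

$$|\Delta_i|\le Ct_i^2,\qquad \|\nabla\Delta_i\|\le Ct_i. \tag{24}$$

Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. Writing $Qz/[z]=(\xi,\zeta)$, define, for $2\le i\le m$,

$$r_i(z)^2=\sum_{l=i-1}^m\Big((|\xi_l|-\tau^2)_+^2+(|\zeta_l|-\tau^2)_+^2\Big),\qquad \psi_i(z)=\psi(\kappa\log r_i(z)),$$

with $\psi_i=0$ where $r_i=0$. Thus $\psi_i=0$ if $r_i\le\tau^2$, and $\psi_i=1$ if $r_i\ge\tau$. Put $\psi_1=1$ and $\psi_{m+1}=0$. The sequence $\psi_i$ is nonincreasing in $i$, so

$$\tilde g=g_1+\sum_{i=2}^m\psi_i\Delta_i=\sum_{i=1}^m(\psi_i-\psi_{i+1})g_i \tag{25}$$

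is at each point a convex combination of the $g_i$.

The number $r_i\le1$ is the distance from $Qz/[z]$ to a fixed convex set. Along a line with unit direction, the first two derivatives of $Qz/[z]$ are bounded by $C/[z]$ and $C/[z]^2$. Hence, almost everywhere on the part of the line where $r_i\ge\tau^2$,

$$|\dot\psi_i|\le\frac{C\kappa}{r_i[z]},\qquad |\ddot\psi_i|\le\frac{C\kappa}{r_i^2[z]^2}.$$

Elsewhere, $\psi_i$ is locally zero. Moreover,

$$t_i\le(r_i+\sqrt{2m}\,\tau^2)[z], \tag{26}$$

so $t_i\le Cr_i[z]$ where $r_i\ge\tau^2$. With (24), these bounds show that almost everywhere on the line

$$\Big|\ddot{\tilde g}-\sum_{i=1}^m(\psi_i-\psi_{i+1})\ddot g_i\Big|=\Big|\sum_{i=2}^m(\ddot\psi_i\Delta_i+2\dot\psi_i\dot\Delta_i)\Big|\le\nu,\qquad\text{where }\nu=C\kappa. \tag{27}$$

Next, $\tilde g-g_m=\sum_{i\ge2}(\psi_i-1)\Delta_i$, and the $i$th term vanishes locally unless $r_i\le\tau$. By (24) and (26),

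$$\|\nabla\tilde g(z)-\nabla g_m(z)\|\le C\tau[z]. \tag{28}$$

Define

$$\varphi_U(x,y)=\tilde g(x,y)+\frac{\mu+\nu}2\big(\|x\|^2-\|y\|^2\big).$$

Each $g_i$ is convex-concave and block $(576\ell/1500)$-smooth. By (27), the function $\varphi_U-\frac\mu2(\|x\|^2-\|y\|^2)$ is convex-concave, so $F_{\varphi_U}$ is $\mu$-strongly monotone. Also by (27), $\varphi_U$ is block smooth with constant $576\ell/1500+\mu+2\nu$. By Proposition 4.1(b) and (28), for $\|z\|\le1$,

$$\|F_{\varphi_U}(z)-F_{\varphi_U}(0)\|\le\frac{366\ell}{1500}+\frac K4+\mu+\nu+C\tau.$$

Since $\mu\le\ell/2\le K/2$, we can fix $\kappa$ so small that, for every $n$ and $U$, we have $\varphi_U\in\mathcal{S}_n(\ell,K,1,\mu)$, statement (a) holds, and $\sqrt{2m}\,\tau^2\le\delta$.

It remains to choose $U$. Let $U^{(j)}$ be $U$ with the columns after the $j$th replaced by zero, and define $\varphi_{U^{(j)}}$ by the same formulas. Call $z$ *$j$-blind* if $|\xi_l|<\tau^2$ and $|\zeta_l|<\tau^2$ for all $l\ge j$. Near such a point, these coordinates do not contribute to any $r_i$, and $\psi_i=0$ for $i>j$. By (25),

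$$\varphi_U=\varphi_{U^{(j)}}\quad\text{in a neighborhood of every }j\text{-blind point}. \tag{29}$$

Draw $U$ uniformly among matrices with orthonormal columns, independently of the algorithm's random seed. Consider the auxiliary run in which the $j$th query is answered using $\varphi_{U^{(j)}}$. Denote its queries by $z^1,\dots,z^k$ and its output by $z^{k+1}$.

The point $z^j$ depends only on the seed and the first $j-1$ columns of $U$. Given these, each later column is uniform on the unit sphere of a subspace of dimension $n-j+1$. Hence, at $z^j$, the expectation of $\xi_l^2+\zeta_l^2$ is at most $1/(n-m)$ for every $l\ge j$. By Markov's inequality, with probability at least

$$1-\frac{m^2}{\tau^4(n-m)},$$

every $z^j$ is $j$-blind. For large $n$, this is at least $9/10$.

On that event, (29) shows by induction that the actual run on $\varphi_U$ coincides with the auxiliary run. Its output is $(k+1)$-blind and so satisfies the inequality in (b). By Fubini's theorem, some fixed $U$ has property (b). ∎

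### 5.2. Monotone problems

The next theorem matches Corollary 3.3(a). It concerns weak solutions, so it applies to strong solutions as well.

**Theorem 5.2.** *There is a universal constant $c>0$ with the following property. Let $0<\ell\le K$, $D>0$, and $k\ge1$, and let $n$ be sufficiently large. For every $k$-query algorithm there is $\varphi\in\mathcal{S}_n(\ell,K,D,0)$ such that, with probability at least $9/10$, the output is not a $(\rho,\varepsilon)$-weak solution of the VI for $F_\varphi$ over $\mathbb{B}(0,D)$ unless*

$$\varepsilon+2D\rho\ \ge\ c\,\frac{(K+\ell\log k)D^2}k.$$

*Proof.* Let $D=1$, $m=k+1$, and $a=1/(2\sqrt m)$. Let $\mathbf 1\in\mathbb{R}^m$ be the vector of ones. Then $\|a\mathbf 1\|=1/2$ and $\|S(a\mathbf 1)\|_1=2a=\eta^2$. Hence $w=(a\mathbf 1,-a\mathbf 1)$ lies in $Z_0\times Z_0$. Since $J\mathbf 1=e_1$ and $J^T\mathbf 1=e_m$, formula (23) gives

$$F_g(w)=(-\Lambda ae_m,\ 0).$$

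Apply Lemma 5.1 with $\mu=0$, and put $z'=Q^Tw$, so that $\|z'\|\le1$. Suppose that the event in part (b) of the lemma occurs and that $\hat z=(\hat x,\hat y)$ is a $(\rho,\varepsilon)$-weak solution. Then $\|\hat z\|\le1$ and $|(U^T\hat x)_m|\le2\delta$. Testing (9) at $z'$ gives

$$\varepsilon+2\rho\ \ge\ \langle F_\varphi(z'),\hat z-z'\rangle\ \ge\ \Lambda a\big(a-(U^T\hat x)_m\big)-2\delta\ \ge\ \Lambda a^2-2(\Lambda a+1)\delta.$$

For $\delta$ small enough, the right-hand side is at least

$$\frac{\Lambda a^2}2=\frac1{8m}\left(\frac K8+\frac{\ell\log m}{3000}\right).$$

Since $m=k+1$, the result follows. ∎

### 5.3. Strongly monotone problems

The same function, with other parameters, matches Corollary 3.3(b).

**Theorem 5.3.** *There is a universal constant $c>0$ with the following property. Let $0<2\mu\le\ell\le K$, $D>0$, and $0<\theta\le e^{-18}$. Suppose that*

$$k\le\frac c\mu\left(K+\ell\log\frac K{\mu\theta}\right)\log\frac1\theta,$$

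*and let $n$ be sufficiently large. For every $k$-query algorithm there is $\varphi\in\mathcal{S}_n(\ell,K,D,\mu)$, with saddle point $z^*\in\mathbb{B}(0,D)$, such that $\|\hat z-z^*\|>\theta D$ with probability at least $9/10$.*

*Proof.* Let $D=1$. For $a\in(0,1/2]$ and $\Lambda$ as in (22), define $\omega>0$ by $2\sinh(\omega/2)=\mu/\Lambda$. Then

$$\omega\le\mu/\Lambda\le8\mu/K\le4.$$

The quotient $a^2/\omega$ is continuous in $a$, tends to 0 as $a\downarrow0$, and is at least $1/16$ at $a=1/2$. Choose $a$ so that $a^2=\theta\omega$. Then $4a^2\le32\mu\theta/K$, and hence

$$\Lambda\ge\frac K8+\frac\ell{6000}\log\frac K{\mu\theta}.$$

If $c$ is small enough, the hypothesis on $k$ gives $k\omega\le\frac14\log(1/\theta)$. Since $\omega\le4$ and $\theta\le e^{-18}$, it follows that

$$e^{-2(k+1)\omega}>2\theta. \tag{30}$$

For an integer $m>k$, to be chosen below, define $w=(x,y)$ by

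$$x_i=a\,\frac{\cosh((m+\frac12-i)\omega)}{\cosh((m+\frac12)\omega)},\qquad y_i=-a\,\frac{\sinh((m+1-i)\omega)}{\cosh((m+\frac12)\omega)},\qquad i=1,\dots,m.$$

With the boundary values $x_0=a$ and $y_{m+1}=0$, the addition formulas give

$$\mu x_i=\Lambda(y_{i+1}-y_i),\qquad \mu y_i=\Lambda(x_i-x_{i-1}),\qquad i=1,\dots,m. \tag{31}$$

The sequences $x_i$ and $-y_i$ are positive, decreasing, and bounded by $a$. Thus $x,y\in Z$. Moreover,

$$ae^{-i\omega}\le x_i\le2ae^{-i\omega},\qquad |y_i|\le ae^{-(i-1/2)\omega}.$$

It follows that $\|w\|^2\le3a^2/\omega=3\theta\le1/4$, so $w\in Z_0\times Z_0$. By (23) and (31), $F_g(w)+\mu w=0$.

By (30),

$$\sum_{i=k+1}^\infty a^2e^{-2i\omega}\ge\frac{a^2}{2\omega}e^{-2(k+1)\omega}>\theta^2.$$

Neither $a$ nor $\omega$ depends on $m$. We can therefore choose $m$ so large that $\|(I-\pi_k)w\|>\theta$.

Apply Lemma 5.1. Part (a) gives $\|F_\varphi(Q^Tw)\|\le\delta$. Hence the unique zero $z^*$ of the strongly monotone map $F_\varphi$ satisfies $\|z^*-Q^Tw\|\le\delta/\mu$. For small $\delta$, it lies in the unit ball.

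Suppose that the event in part (b) occurs and that $\|\hat z-z^*\|\le\theta$. Then $[\hat z]\le3$, and

$$\|(I-\pi_k)w\|\le\|Q^Tw-\hat z\|+\|(I-\pi_k)Q\hat z\|\le\theta+\delta/\mu+3\delta.$$

This is impossible when $\delta$ is small enough. ∎

## 6. Concluding remarks

The two uses of Lipschitz continuity in [10] behave differently when the assumption is weakened. The enlargement estimate (1) holds with the same constant under the one-sided condition, and it characterizes that condition up to a factor of 2. The stepsize in Tseng's method has to absorb a logarithm. Theorems 5.2 and 5.3 show that no other method avoids this loss in the dimension-free worst case, even with randomization or higher derivatives.

The results have three restrictions. First, the lower bounds are statements about dimension-free complexity. The dimension used in Lemma 5.1 depends on $k$ and the other parameters and is very large, and we claim nothing for a fixed dimension. Second, we assume $K\ge\ell$. When $K<\ell$, the upper bounds hold with $K$ replaced by $\ell$, but we have not determined the optimal rate. Third, the upper bounds use (2) and (3) outside the feasible set, so they do not cover maps that are defined only on that set.
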